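\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}

\title{Minimax rates for private and distributed regression\\ with a single sample per client}
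\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares when each client holds one sample, labels are public, and messages must hide every unit change of the client's feature vector. Vepakomma, Reisizadeh, Horv\'ath and Dahleh gave a convergence bound in this model which, at a fixed privacy budget, decays like $K^{-1/3}$ in the number $K$ of clients and grows with the feature radius. We determine the minimax excess risk of one-round protocols up to absolute constants, jointly in all problem parameters, for pure, approximate and concentrated privacy with $\varepsilon\le1$. The rate is attained in polynomial time and survives when the features are unbounded. Under concentrated privacy, no number of rounds improves it. Under $(\varepsilon,\delta)$-privacy in dimension $d$, interaction can improve it by a factor of order $\min\{d,\log(1/\delta)\}$ and never by more, and two rounds are optimal among all protocols once $K$ exceeds an explicit polynomial. The lower bounds rest on a concentration theorem for private mechanisms on spheres, which we derive from reverse hypercontractivity.
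\end{abstract}

\section{Introduction}
A device that stores one record has nothing to average over before it communicates, so privacy noise largely decides what a population of such devices can learn. Vepakomma, Reisizadeh, Horv\'ath and Dahleh \cite{VRHD26} study linear regression in this regime. Each of $K$ clients holds a feature in $\R^d$ of norm at most $R$ and a public label of size at most $M$. The coefficients have norm at most $B$, and two features are adjacent when their distance is at most one. Their main theorem bounds the excess empirical risk of gradient descent on debiased noisy features. At a fixed total budget the bound is of order $K^{-1/3}$. Standard locally private methods reach $K^{-1/2}$, but all of these guarantees grow with $R$, which is of order $\sqrt d$ or more for standardized features.

This leads to our question: \emph{what is the smallest excess risk that any protocol can reach in this model, and how many rounds does it take?} For one round we prove that the answer, up to absolute constants, is
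\begin{equation}\label{eq:Psi}
\Psi(R)=\min\Bigl\{M^2,\ MBR,\ B\sigma_R\bigl(M+B\min\{R,\sigma_R\}\bigr)\sqrt{d/K}\Bigr\},
\qquad \sigma_R=\frac{\min\{R,\sqrt\ell\}}{\varepsilon}.
\end{equation}
Here $\ell=1$ under concentrated privacy, and $\ell=\min\{d,\log(1/\delta)\}$ under $(\varepsilon,\delta)$-privacy. Under concentrated privacy, which is the accounting used in \cite{VRHD26}, $\Psi(R)$ is also optimal among fully interactive protocols. Under $(\varepsilon,\delta)$-privacy and for large $K$, the interactive rate is $\Psi(\min\{R,1/\varepsilon\})$, and two rounds attain it. In particular, a second round can reduce the risk of purely private least squares by a factor of order $d$. Theorem~\ref{thm:main} gives the precise statement.

Section~\ref{sec:prelim} sets up the model and reviews earlier bounds. Sections~\ref{sec:maps} and~\ref{sec:account} construct the client maps and verify their privacy. Sections~\ref{sec:one}--\ref{sec:two} contain the non-iterative scheme, the lower bound and the two-round refinement. Section~\ref{sec:main} combines them, and Section~\ref{sec:param} interprets the result. Three technical proofs are placed in the appendices.

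\section{Preliminaries}\label{sec:prelim}
We begin with the privacy notions, the class of protocols and the risk, and discuss related work alongside each. Throughout, $\Ball(R)$ is the Euclidean ball of radius $R$ in $\R^d$, with $1\le R\le\infty$, and $0<\varepsilon\le1$. Matrices carry the operator norm unless marked otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

\subsection{Differential privacy}
\begin{definition}[Privacy under unit adjacency \cite{DR14,BS16}]
A mechanism $\mathcal M$ on $\Ball(R)$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in A]\le e^\varepsilon\Pr[\mathcal M(x')\in A]+\delta$ for all events $A$ and all $x,x'$ with $\norm{x-x'}\le1$. It is $\rho$-zCDP if, for all such $x,x'$ and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between $\mathcal M(x)$ and $\mathcal M(x')$ is at most $\lambda\rho$.
\end{definition}

The word \emph{private} refers to one of two settings:
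\[
\begin{array}{lll}
\text{DP:}&(\varepsilon,\delta)\text{-DP with }0\le\delta\le1/e,&\ell=\min\{d,\log(1/\delta)\};\\[2pt]
\text{zCDP:}&(\varepsilon^2/2)\text{-zCDP},&\ell=1.
\end{array}
\]
Thus $\ell=d$ when $\delta=0$. Between inputs joined by $k$ adjacent steps, group privacy gives $(k\varepsilon,ke^{k\varepsilon}\delta)$-DP and $(k^2\varepsilon^2/2)$-zCDP respectively \cite{DR14,BS16}. For the lower bounds in the DP setting we assume
\begin{equation}\label{eq:delta}
\delta\le c_0\,\varepsilon^4/(K+d)^2
\end{equation}
with a sufficiently small absolute constant $c_0>0$.

Unit adjacency is a form of metric privacy \cite{CABP13}. For $R=1$ it is ordinary local privacy of the feature, up to constants in the parameters. In the ordinary local model, the approximate and R\'enyi relaxations bring essentially no gain over pure privacy \cite{BNS18,DuR19}. For large $R$ we find instead the factor $\min\{d,\log(1/\delta)\}$ that is familiar from the central model \cite{SU16}.

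\subsection{Collaborative protocols}
A protocol runs for finitely many rounds. In each round a client may post a message that depends on its own feature and coins, on all labels, on public coins, and on the messages of earlier rounds. Message spaces are standard Borel. The transcript $Z$ consists of the public coins and all messages, and the server outputs $\hat\beta\in\Ball(B)$ as a function of $Z$ and the labels. The protocol is private if $x_i\mapsto Z$ is private for each $i$ and each fixed value of the remaining data. Clients may therefore be revisited, subject only to their total budget.

Interaction is known to be necessary for some convex losses under ordinary local privacy \cite{DF20}, whereas least squares admits good one-round protocols there \cite{STU17}. Auddy, Cai and Chakraborty \cite{ACC26} recently found a gain of order $d$, up to logarithms, from interaction in vertically partitioned regression. That gain comes from moments across two servers holding different coordinates of each record. Here each record sits on one device.

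\subsection{Linear regression}
Client $i$ holds $x_i\in\Ball(R)$ and $|y_i|\le M$. No statistical model is assumed. Let $X$ be the design matrix and $Y$ the label vector, and put
\[
L(\beta)=\frac1{2K}\norm{X\beta-Y}^2,\qquad \Sigma=\frac1KX^\top X,\qquad b=\frac1KX^\top Y .
\]
Let $\beta^*$ minimize $L$ on $\Ball(B)$, and write $\Delta(\beta)=L(\beta)-L(\beta^*)$. We denote by $\cE_T(R)$ the infimum, over private $T$-round protocols, of the largest value of $\E\Delta(\hat\beta)$ over datasets. We also set $\cE_\infty=\inf_T\cE_T$. Since $L\ge0$ and $L(\beta)-L(0)\ge-b^\top\beta$,
\begin{equation}\label{eq:zero}
\Delta(0)\le\min\{M^2,MBR\}.
\end{equation}

With $\Lambda=\norm\Sigma$ and a zCDP budget $\varepsilon^2/2$ spread over $T$ rounds, the worst-case guarantee of \cite[Corollary 9.1 and Theorem 9.2]{VRHD26} is at best of order\footnote{The second term of their Theorem 9.2 is printed as $\bar\sigma_g^2/(2\Lambda K)$. Their $\bar\sigma_g^2$ bounds the variance of the averaged gradient and already contains $1/K$, so we read the term as having order $\bar\sigma_g^2/\Lambda$. The additional $1/K$ cannot hold: for $\Sigma=I$, $\beta_0=\beta^*=0$, labels $\pm1$ and fixed $T\ge2$, the averaged iterate has excess risk of order $1/K$.}
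\begin{equation}\label{eq:source}
\frac{\Lambda B^2}{T}+\frac{d}{K\Lambda}\Bigl(\frac{(M+BR)^2T}{\varepsilon^2}+\frac{B^2T^2}{\varepsilon^4}\Bigr).
\end{equation}
Private stochastic gradients \cite{DJW18} and perturbed sufficient statistics \cite{STU17}, once their Gaussian noise is calibrated to unit adjacency, give bounds of order $B(M+BR)\sqrt{d/K}/\varepsilon$ under zCDP. For ordinary local privacy, Li, Simchi-Levi and Wang \cite{LSW24} prove a lower bound of order $1/(\varepsilon\sqrt K)$ on the prediction error in dimension two. Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS25} characterize the error for each design in a well-specified model, up to polynomial factors in $d$. The reverse setting, with private labels and public features, is treated in \cite{CGK26}. To our knowledge, the dependence on $R$, on $\delta$ and on the number of rounds under unit adjacency has not been determined before.

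\section{One private sample per client}\label{sec:maps}
We now describe what a client sends. If the feature radius is below the noise level, the client estimates $x$ and $xx^\top$ separately. If it is above, the client perturbs $x$ once and leaves the second moment to the server.

\subsection{The moment map}
Let $R<\infty$ and $x\in\Ball(R)$. The \emph{moment map of radius $R$} returns a vector $a$ and a matrix $\Gamma$. In the zCDP setting, or if $\ell<\min\{R^2,d\}$, it returns
\[
a=x+15\sigma_RG,\qquad \Gamma=xx^\top+15R\sigma_RG',
\]
where $G$ and $G'$ have independent standard normal entries, as in \cite{STU17}. Otherwise $\sigma_R=\min\{R,\sqrt d\}/\varepsilon$, and we adapt the random-direction mechanism of \cite{DJW18}. The client independently draws a uniform unit vector $u$, a Haar orthogonal matrix $O$, and Laplace variables $\zeta_1,\zeta_2$ of scales $15\sigma_R$ and $15R\sigma_R$. It computes
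\begin{align*}
s_1&=\med\{-\norm x,\ \sqrt d\,u^\top x,\ \norm x\},& a&=\kappa^{-1}\sqrt d\,(s_1+\zeta_1)\,u,\\
s_2&=\med\{-\norm x^2,\ \sqrt d\,x^\top Ox,\ \norm x^2\},& \Gamma&=\kappa^{-1}\sqrt d\,(s_2+\zeta_2)\,O,
\end{align*}
where $\kappa=\E\min\{d\,O_{11}^2,\sqrt d\,|O_{11}|\}$. The medians keep $s_1$ and $s_2$ both bounded and Lipschitz.

\begin{lemma}[Moments of the moment map]\label{lem:moment}
Let $\bar\sigma=\sigma_R+R$. Then $\E a=x$, $\E\Gamma=xx^\top$ and $\E\norm a^2\lesssim d\bar\sigma^2$. For independent runs on $x_1,\dots,x_K$ and fixed real weights $c_i$,
\[
\E\Bigl\|\sum_ic_i(\Gamma_i-x_ix_i^\top)\Bigr\|^2\lesssim dR^2\bar\sigma^2\sum_ic_i^2 .
\]
\end{lemma}

\subsection{The additive map}
The \emph{additive map} returns $\tilde x=x+\xi$, where $\xi=\sqrt V\,G$ and $G\sim\mathcal N(0,I_d)$ is independent of $V$. In the DP setting with $\ell=d$ we take $\varepsilon^2V\sim\chi^2_{d+1}$, which gives the Euclidean $K$-norm mechanism \cite{HT10}. In every other case $V=225\,\ell/\varepsilon^2$. Writing $s^2=\E V$, we have $s^2\asymp\ell/\varepsilon^2$ and $\operatorname{Var}V\le2s^4/(d+1)$.

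\begin{lemma}[Moments of the additive noise]\label{lem:additive}
Let $\Xi\in\R^{K\times d}$ have independent rows distributed as $\xi^\top$, and let $P$ be a fixed orthogonal projector on $\R^K$ of rank at most $d+1$. Then
\[
\E\norm{P\Xi}^2\lesssim s^2d,\qquad \E\norm{\Xi^\top\Xi/K-s^2I}\lesssim s^2\bigl(\sqrt{d/K}+d/K\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:moments}.

\section{Privacy accounting}\label{sec:account}
Each client makes a bounded number of releases, so basic composition is enough. Call a release \emph{elementary} if it is private with $\varepsilon,\delta$ replaced by $\varepsilon/6,\delta/6$. Six adaptively chosen elementary releases are jointly private. For a query of sensitivity one, Laplace noise of scale $6/\varepsilon$ on a scalar is elementary in both settings. Gaussian noise is elementary if its standard deviation is $15/\varepsilon$ under zCDP, or $15\sqrt{\log(1/\delta)}/\varepsilon$ under DP \cite{DR14,BS16}.

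\begin{lemma}\label{lem:privacy}
The additive map is private. The moment map is a post-processing of two elementary releases.
\end{lemma}
\begin{proof}
The queries $x$ and $xx^\top$ have Euclidean and Frobenius sensitivity at most $1$ and $2R$. This covers the Gaussian versions. If $\varepsilon^2V\sim\chi^2_{d+1}$, the density of $\varepsilon\xi$ at $w$ is proportional to
\[
\int_0^\infty v^{-1/2}e^{-v/2-\norm w^2/(2v)}\,dv=\sqrt{2\pi}\,e^{-\norm w},
\]
so the additive map is $(\varepsilon,0)$-DP. Finally, fix $u$ and $O$. Taking a median preserves a common Lipschitz constant, so $s_1$ is $\sqrt d$-Lipschitz and $s_2$ is $2R\sqrt d$-Lipschitz. Also $|s_1|\le R$ and $|s_2|\le R^2$. Their sensitivities are therefore at most $2\varepsilon\sigma_R$ and $2R\varepsilon\sigma_R$.
\end{proof}

\section{Non-iterative scheme}\label{sec:one}
With the client maps in hand, the server needs only one message from each client. It forms debiased moments, as in \cite[Section 5]{VRHD26}, and minimizes the resulting quadratic on $\Ball(B)$. Minimizing a corrected and possibly nonconvex loss over a ball follows Loh and Wainwright \cite{LW12}; see \cite{ZMW17} for a locally private use of noisy covariates. On a Euclidean ball this is a trust-region problem, which can be solved to any accuracy in polynomial time by an eigendecomposition and a scalar search \cite{MS83}.

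\begin{algorithm}[H]
\caption{One round: client and server protocol}\label{alg:one}
\begin{algorithmic}[1]
\If{$R\le\sigma_R$}
\State Client $i$ sends $(a_i,\Gamma_i)$ from the moment map of radius $R$.
\State $\widehat\Sigma\gets\frac1{2K}\sum_i(\Gamma_i+\Gamma_i^\top)$ and $\hat b\gets\frac1K\sum_iy_ia_i$.
\Else
\State Client $i$ sends $\tilde x_i$ from the additive map.
\State $\widehat\Sigma\gets\frac1K\sum_i\tilde x_i\tilde x_i^\top-s^2I$ and $\hat b\gets\frac1K\sum_iy_i\tilde x_i$.
\EndIf
\State Output a minimizer $\hat\beta$ of $\frac12\beta^\top\widehat\Sigma\beta-\hat b^\top\beta$ on $\Ball(B)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One-round upper bound]\label{thm:one}
$\cE_1(R)\lesssim\Psi(R)$.
\end{theorem}
\begin{proof}
By \eqref{eq:zero} we may assume that the third entry of \eqref{eq:Psi} is the smallest. Run Algorithm~\ref{alg:one}, which is private by Lemma~\ref{lem:privacy}. Comparing its objective at $\hat\beta$ and at $\beta^*$ gives
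\begin{equation}\label{eq:basic}
\Delta(\hat\beta)\le B^2\norm{\widehat\Sigma-\Sigma}+2B\norm{\hat b-b}.
\end{equation}
If $R\le\sigma_R$, Lemma~\ref{lem:moment} then yields $\E\Delta(\hat\beta)\lesssim B\sigma_R(M+BR)\sqrt{d/K}$.

If $R>\sigma_R$, then $\sigma_R=\sqrt\ell/\varepsilon\asymp s$. Now $\norm{\widehat\Sigma-\Sigma}$ can grow with $R$, so we keep the two moment errors together. With $D=\Xi^\top\Xi/K-s^2I$, the server's objective equals, up to an additive constant,
\[
L(\beta)+\frac1K(X\beta-Y)^\top\Xi\beta+\frac12\beta^\top D\beta .
\]
Every residual vector $X\beta-Y$ lies in the span of $Y$ and the columns of $X$. Let $P$ project onto this span and put $\nu=B\norm{P\Xi}/\sqrt K$. On $\Ball(B)$ the middle term is at most $\nu\sqrt{2L(\beta)}$ in absolute value. Hence
\[
\Delta(\hat\beta)\le\nu\Bigl(2\sqrt{2L(\beta^*)}+\sqrt{2\Delta(\hat\beta)}\Bigr)+B^2\norm D .
\]
Using $\nu\sqrt{2\Delta}\le\Delta/2+\nu^2$, we get $\Delta(\hat\beta)\le4\nu\sqrt{2L(\beta^*)}+2\nu^2+2B^2\norm D$. By Lemma~\ref{lem:additive},
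\begin{equation}\label{eq:residual}
\E\Delta(\hat\beta)\lesssim B\sigma_R\Bigl(\sqrt{L(\beta^*)}+B\sigma_R\Bigr)\sqrt{d/K}+B^2\sigma_R^2\,d/K .
\end{equation}
We have $L(\beta^*)\le M^2$. Since the third entry of \eqref{eq:Psi} is at most $M^2$, we also have $B\sigma_R\sqrt{d/K}\le M$. The last term of \eqref{eq:residual} is thus at most $B\sigma_RM\sqrt{d/K}$.
\end{proof}

\section{Excess risk lower bound}\label{sec:lower}
We next show that the preceding bound cannot be improved. The plan is to hide a direction in a spherical cloud of features, to limit what a private mechanism reveals about that cloud, and to choose labels for which accurate regression requires the hidden direction.

\paragraph{Setup.} Assume \eqref{eq:delta} and write
\[
t=\min\{R,\sigma_R\},\qquad\alpha=t/\sigma_R,\qquad\gamma=\sqrt\delta/\varepsilon^2,
\]
with $\gamma=0$ under zCDP. From the definitions,
\begin{equation}\label{eq:talpha}
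1\le t\le\sqrt\ell/\varepsilon,\qquad \max\{\varepsilon,\varepsilon t/\sqrt\ell\}\le\alpha\le1,\qquad (K+d)\gamma\le\sqrt{c_0}.
\end{equation}
Call a sphere $\cS\subset\Ball(R)$ \emph{admissible} if its radius is at most $t$ and its affine span has dimension at least $d/2$. A point of $\Ball(R)$ is \emph{near} $\cS$ if it lies within distance $2t$ of every point of $\cS$. In particular, points of $\cS$ are near $\cS$.

Group privacy allows a privacy loss of order $\varepsilon t$ across $\cS$. The following lemma shows that the typical loss is only of order $\alpha$, which can be smaller by a factor $\sqrt\ell$. For $\delta=0$ this is a form of L\'evy concentration. For $\delta>0$ the log-likelihood need not be Lipschitz at any scale, and the proof in Appendix~\ref{app:flat} uses reverse hypercontractivity.

\begin{lemma}[Concentration on spheres]\label{lem:flat}
Let a private mechanism on $\Ball(R)$ have finitely many outputs $z$, with probabilities $q_z(x)$. Let $X$ be uniform on an admissible sphere $\cS$. There are weights $\mu_z\ge0$ and measurable real functions $f_z$ such that:
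\begin{enumerate}
\item[(a)] $\sum_z|q_z(x)-\mu_ze^{f_z(x)}|\lesssim\gamma$ for every $x$ near $\cS$;
\item[(b)] $\E\sum_z\mu_z\exp(5|f_z(X)|/\alpha)\lesssim1$;
\item[(c)] if $\varepsilon t\le1$, then $\sum_z\mu_ze^{2|f_z(x)|}\lesssim1$ for every $x$ near $\cS$.
\end{enumerate}
\end{lemma}

\subsection{Information in the transcript}
The next two lemmas follow the Fisher-information method for local privacy \cite{BCO20}, with Bessel's inequality used as in \cite{ACST23} and a spherical form of the van Trees argument \cite{GL95}. Lemma~\ref{lem:flat} takes the place of a uniform bound on likelihood ratios.

\begin{lemma}[One client]\label{lem:info}
Let $J\sim\mathrm{Bernoulli}(p)$, a uniform unit vector $\omega\in\R^m$, and a random element $W$ be independent. Let $X_0=X_0(W)$ and $X_1=X_1(W,\omega)$ lie in $\Ball(R)$, and let $Z$ be the output of a fixed private mechanism on $X_J$. Suppose that $X_1$ is marginally uniform on an admissible sphere $\cS$, and that one of the following holds:
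\begin{enumerate}
\item[(A)] $X_0$ is also marginally uniform on $\cS$;
\item[(B)] $\varepsilon t\le1$ and $X_0$ is near $\cS$;
\item[(C)] $p=1$.
\end{enumerate}
Then $\E\norm{\E[J\omega\mid Z,W]}^2\lesssim p^2\alpha^2/m+\gamma$.
\end{lemma}
\begin{proof}
By post-processing and martingale convergence along finite partitions, we may assume that $Z$ takes finitely many values. The left side is then $\E\sum_z\norm{N_z}^2/D_z$, where $0/0=0$ and
\[
N_z=\E[J\omega\,q_z(X_J)\mid W],\qquad D_z=\E[q_z(X_J)\mid W].
\]
Define $\tilde N_z,\tilde D_z$ in the same way from $\tilde q_z=\mu_ze^{f_z}$, and let $F_z=\E[\,|q_z-\tilde q_z|(X_J)\mid W]$. If $F_z\ge D_z$, then $\norm{N_z}^2/D_z\le D_z\le F_z$. Otherwise $0<\tilde D_z\le2D_z$ and $\norm{N_z}\le\norm{\tilde N_z}+F_z$. In both cases
\[
\norm{N_z}^2/D_z\le4\norm{\tilde N_z}^2/\tilde D_z+2F_z .
\]
Lemma~\ref{lem:flat}(a) gives $\E\sum_zF_z\lesssim\gamma$. The variables $\sqrt m\,\omega_j$ are centered and orthonormal. For $\mu_z>0$, Bessel's and Jensen's inequalities therefore give
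\[
\norm{\tilde N_z}^2\le\frac{p^2\mu_z^2}m\,\E[(e^{f_z(X_1)}-1)^2\mid W],\qquad
\frac1{\tilde D_z}\le\frac1{\mu_z}\E[e^{-f_z(X_J)}\mid W].
\]
By Cauchy--Schwarz,
\[
\E\sum_z\frac{\norm{\tilde N_z}^2}{\tilde D_z}\le\frac{p^2}m
\Bigl(\E\sum_z\mu_z(e^{f_z(X_1)}-1)^4\Bigr)^{1/2}\Bigl(\E\sum_z\mu_ze^{-2f_z(X_J)}\Bigr)^{1/2}.
\]
Since $(e^f-1)^4\le f^4e^{4|f|}\le24\alpha^4e^{5|f|/\alpha}$, the first bracket is $\lesssim\alpha^4$ by (b). The second is $\lesssim1$, by (b) in cases (A) and (C), and by (c) in case (B).
\end{proof}

\paragraph{The hard datasets.} Let $d\ge6$ and $m=d-2$, and identify $\R^m$ with the span of $\be_2,\dots,\be_{d-1}$. Independently draw a uniform unit vector $\theta\in\R^m$, bits $J_i\sim\mathrm{Bernoulli}(p)$, and vectors $U_i\in\R^m$ with density proportional to $(1-\norm u^2/h^2)_+^m$. All labels equal one fixed number, and
\begin{equation}\label{eq:hard}
x_i=\begin{cases}b_0\be_1,&J_i=0,\\ b_1\be_1+\tau(\theta+U_i),&J_i=1.\end{cases}
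\end{equation}
We use this family in three situations, matching those of Lemma~\ref{lem:info}.
\begin{enumerate}
\item[(A)] The protocol has one round and $\norm{x_i}\le t$ always. Client $i$ receives the lifted feature $O\bigl(x_i+\varsigma_i\sqrt{t^2-\norm{x_i}^2}\,\be_d\bigr)$. Here the $\varsigma_i$ are independent uniform signs, and $O$ is one Haar orthogonal matrix, unknown to the protocol.
\item[(B)] The protocol is arbitrary, $\varepsilon t\le1$, and $\norm{x_i}\le t$ always.
\item[(C)] The protocol is arbitrary, $p=1$, $\tau h\le t$, and $\norm{x_i}\le R$ always.
\end{enumerate}
In (B) and (C), client $i$ receives $x_i$ itself and we set $O=I$.

\begin{lemma}[Hidden direction]\label{lem:hidden}
There is an absolute constant $C_1$ such that, in each situation, every $\hat u=\hat u(Z,O)\in\R^m$ with $\norm{\hat u}\le1$ satisfies
\[
\E\ip{\hat u}\theta\le\frac{C_1}h\sqrt{K\bigl(p^2\alpha^2/d+\gamma\bigr)} .
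\]
\end{lemma}
\begin{proof}
Put $\omega_i=U_i/\norm{U_i}$ and $\psi_i=2m\norm{U_i}/(h^2-\norm{U_i}^2)$. The score of client $i$ with respect to $\theta$ is $S_i=J_i\psi_i\omega_i$. Because $\norm{U_i}^2/h^2\sim\mathrm{Beta}(m/2,m+1)$,
\[
\E\psi_i^2\le\frac{4m^2}{h^2}\cdot\frac{(3m/2)(3m/2-1)}{m(m-1)}\le\frac{12m^2}{h^2}.
\]
Let $S=\sum_iS_i$. Fix $O$ and set $F(\theta)=\E[\hat u\mid\theta,O]$. This is the integral of a bounded function against translates of a compactly supported $C^1$ density. It thus extends to a $C^1$ map with $DF(\theta)=\E[\hat uS^\top\mid\theta,O]$. The divergence theorem on the sphere gives $(m-1)\E\ip{F(\theta)}\theta=\E\tr\bigl((I-\theta\theta^\top)DF(\theta)\bigr)$. Averaging over $O$, we obtain
\begin{equation}\label{eq:vantrees}
(m-1)\,\E\ip{\hat u}\theta\le\bigl(\E\norm{\E[S\mid Z,\theta,O]}^2\bigr)^{1/2}.
\end{equation}

Given $\theta$, $O$ and the public coins, the clients' variables, including their private coins, are independent. Each message is a function of the history and of one client's variables, so conditioning on it changes only that client's factor. By induction, independence persists given $Z$. The cross terms on the right of \eqref{eq:vantrees} therefore equal $\E\ip{S_i}{S_j}=0$.

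To bound the $i$th diagonal term we reveal more, which can only increase it. In (B) and (C), fix $\theta$, $\norm{U_i}$ and the other features. Then $Z$ is a private mechanism of $x_i$. When $J_i=1$, this feature is uniform on an admissible sphere of radius $\tau\norm{U_i}$. In (B) the point $b_0\be_1$ is near that sphere. So Lemma~\ref{lem:info} applies with constant $W$.

In (A), fix $\theta$, $\norm{U_i}$ and $\varsigma_i$, and take $W=O$. Given these and the public coins, the other messages are independent of client $i$ and can be dropped. What remains is a private mechanism of the $i$th feature that does not depend on $O$. For either value of $J_i$, that feature is marginally uniform on the sphere of radius $t$ about the origin. So Lemma~\ref{lem:info} applies again.

Each diagonal term is thus $\lesssim(m^2/h^2)(p^2\alpha^2/m+\gamma)$. Substituting in \eqref{eq:vantrees} proves the claim.
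\end{proof}

\subsection{From the hidden direction to the risk}
\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:delta}. Then $\cE_1(R)\gtrsim\Psi(R)$. There is an absolute constant $c_1>0$ such that $\cE_\infty(R)\gtrsim\Psi(R)$ whenever $\varepsilon t\le1$ or $K\le c_1^2d$.
\end{theorem}
\begin{proof}
Choose $c_1\le1$ and $c_0$ so that $C_1(1024c_1^2+64\sqrt{c_0})^{1/2}\le1/8$. We assume $d\ge d_0$ for a large absolute constant $d_0$. Appendix~\ref{app:small} treats $d<d_0$ for arbitrary protocols. Put
\[
p_0=\frac{c_1}\alpha\sqrt{d/K},\qquad\text{so that}\qquad p_0t=c_1\sigma_R\sqrt{d/K}.
\]

\emph{Case 1: $p_0>1/4$.} This includes $K\le c_1^2d$. Use situation (C) with labels $M$ and
\[
b_1=0,\qquad\tau=\min\{R/2,\ p_0t,\ M/(2B)\},\qquad h=\min\{1/8,\ t/\tau\}.
\]
Then $1/h\le32p_0$, so $K\alpha^2/(dh^2)\le1024c_1^2$. If $h<1/8$, then $R>t$, so $\alpha=1$ and $K/h^2\le Kp_0^2\le d$. Hence $K\gamma/h^2\le64\sqrt{c_0}$ in all cases, and Lemma~\ref{lem:hidden} gives $\E\ip{\hat\beta}\theta\le B/8$. Since $\norm{U_i}\le1/8$ and $B\tau\le M/2$,
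\begin{align*}
L(\hat\beta)-L(0)&\ge-M\tau\bigl(\ip{\hat\beta}\theta+B/8\bigr),\\
L(B\theta)-L(0)&\le-\tfrac78MB\tau+\tfrac12\bigl(\tfrac98B\tau\bigr)^2\le-\tfrac12MB\tau .
\end{align*}
Thus $\E\Delta(\hat\beta)\ge MB\tau/4$. If $Bt\le M$, this is $\gtrsim\Psi(R)$ by the definition of $\tau$. If $Bt>M$, then $\tau\ge M/(4B)$ and the bound is $\gtrsim M^2$.

\emph{Case 2: $p_0\le1/4$.} Use situation (A) or (B), as appropriate, with $p=p_0$, $h=1$ and $\tau=t/3$. Lemma~\ref{lem:hidden} gives $\E\ip{\hat u}\theta\le1/8$. It suffices to prove a lower bound of order $\min\{M^2,pBt(M+Bt)\}$.

The minimax risk is nondecreasing in $B$. Indeed, for $B'<B$ one can run a protocol for $B$ on the features $(B'/B)x_i$ and multiply its output by $B'/B$. Decreasing $B$ to $M/(t\sqrt p)$ if necessary, we may therefore assume $\sqrt p\,Bt\le M$ and prove a bound of order $pBt(M+Bt)$.

Let $\bar L(\beta)=\E[L(\beta)\mid\theta,O]$. Given $(\theta,O)$, the features are i.i.d.\ with norm at most $t$. So $\Sigma$ and $b$ deviate from their conditional means by at most $t^2/\sqrt K$ and $Mt/\sqrt K$, in expected Frobenius and Euclidean norm. Consequently
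\begin{equation}\label{eq:gen}
\E\sup_{\beta\in\Ball(B)}|L(\beta)-\bar L(\beta)|\le\frac{Bt(M+Bt)}{\sqrt K}\le\frac{pBt(M+Bt)}{c_1\sqrt d}.
\end{equation}
For large $d_0$ it is thus enough to prove the bound for $\bar L$. We express $\beta$ in the coordinates $O^\top\beta$. The lifting in (A) adds a nonnegative multiple of $\beta_d^2$ to $\bar L$. This vanishes at both comparators below, so we may ignore it.

If $Bt\le M$, take $b_0=b_1=0$ and labels $M$. Then
\begin{align*}
\E[\bar L(\hat\beta)-\bar L(0)]&\ge-pM\tau\,\E\ip{\hat\beta}\theta\ge-\tfrac18pMB\tau,\\
\bar L(B\theta)-\bar L(0)&\le-pMB\tau+pB^2\tau^2\le-\tfrac23pMB\tau .
\end{align*}
The gap is $\gtrsim pMBt$, as required.

If $Bt>M$, take $b_0=\tau\sqrt p$, $b_1=\tau$ and labels $B\tau\sqrt p/2\le M$. Write the first $d-1$ coordinates of $\beta$ as $\frac B2(\nu\be_1-w)$, where $w\in\R^m$ and $\norm w\le2$. Then
\[
\bar L(\beta)=\frac{pB^2\tau^2}8\Bigl[(1-p)(\nu-1)^2+\E_U\bigl(\nu-\ip w{\theta+U}-\sqrt p\bigr)^2\Bigr].
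\]
At the feasible point $\nu=1$, $w=(1-\sqrt p)\theta$, the bracket is at most $1/m$. At every point, Jensen's inequality and $1-p\ge3/4$ show that it is at least $\frac38(1-\sqrt p-\ip w\theta)^2$. For the server's output, $\E\ip w\theta\le1/4$ and $\sqrt p\le1/2$, so the expected bracket is at least $3/128$. For large $d_0$ the gap is $\gtrsim pB^2t^2$, as required.
\end{proof}

Rare design points also drive the two-dimensional lower bound of \cite{LSW24}. In \eqref{eq:hard} they carry an $m$-dimensional unknown, which produces the factor $\sqrt d$. The lifting hides which clients are the rare ones, but only from a protocol that cannot first locate the bulk of the data.

\section{Noise reduction with a second round}\label{sec:two}
We now exploit that restriction. A first round finds the directions in which the features are large. After these directions are shrunk, most clients hold a short vector and can use the noise level of radius $r=1/\varepsilon$. Rescaling before privatizing also appears in \cite{LSW24,CLRS25}. The few clients whose vectors remain long cannot simply be clipped, because of the resulting bias. They use a randomized cutoff whose average effect is a known constant.

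Assume $r<R<\infty$. Let $\lambda=r^4/(dR^2)$, let $\phi(u)=\min\{1,u_+\}$, and let $\pi_j=\E\phi(\zeta)^j\ge0.4$ for $\zeta\sim\Lap(6)$. For a square matrix, the subscript $+$ denotes the positive part of its symmetrization. This operation at most doubles the distance to any positive semidefinite matrix.

\begin{algorithm}[H]
\caption{Two rounds: client and server protocol}\label{alg:two}
\begin{algorithmic}[1]
\State Run lines 2, 3 and 8 of Algorithm~\ref{alg:one}, obtaining $\widehat\Sigma$, $\hat b$ and a minimizer $\beta_1$.
\State The server broadcasts $\beta_1$ and $A=(I+\widehat\Sigma_+/\lambda)^{-1/2}$.
\State Client $i$ sets $w_i=Ax_i$ and $\varrho_i=x_i^\top\beta_1-y_i$, and draws independent $\zeta_i,\zeta_i'\sim\Lap(6)$.
\State It sends $N_i=\norm{w_i}+r\zeta_i$ and $\tilde\varrho_i=\varrho_i+Br\zeta_i'$.
\State It sets $c_i=1+(N_i)_+/r$ and $v_i=\phi\bigl((N_i-\norm{w_i})/r\bigr)\,w_i/c_i$.
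\State It sends $(a_i,\Gamma_i)$ from the moment map of radius $r$ applied to $v_i$.
\State The server forms $\hat g=\frac1{K\pi_1}\sum_i\tilde\varrho_ic_ia_i$ and $\widehat H=\frac1{K\pi_2}\sum_ic_i^2\Gamma_i$.
\State It minimizes $\hat g^\top\vartheta+\frac12\vartheta^\top\widehat H_+\vartheta$ subject to $\norm\vartheta\le4B$ and $\norm{\beta_1+A\vartheta}\le B$.
\State It outputs $\hat\beta=\beta_1+A\hat\vartheta$, where $\hat\vartheta$ is the minimizer.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two-round upper bound]\label{thm:two}
Algorithm~\ref{alg:two} is private. For every $K$ it satisfies
\[
\E\Delta(\hat\beta)\lesssim\Phi+\frac{(M+BR)^2\varepsilon^2R^4d^2}K,\qquad\text{where }\ \Phi=B\sigma_r(M+Br)\sqrt{d/K}.
\]
\end{theorem}
\begin{proof}
\emph{Privacy.} Since $\norm A\le1$, the releases $N_i$ and $\tilde\varrho_i$ are elementary. For fixed $N_i$, the map $w\mapsto\phi((N_i-\norm w)/r)\,w$ vanishes outside $\Ball((N_i)_+)$. Its Lipschitz constant is therefore at most $1+(N_i)_+/r=c_i$. Thus $v_i$ is a $1$-Lipschitz function of $x_i$ with $\norm{v_i}\le(N_i)_+/c_i\le r$. By Lemma~\ref{lem:privacy}, each client makes six elementary releases in total.

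\emph{The first round.} Put $\eta=\norm{\widehat\Sigma-\Sigma}+\norm{\hat b-b}/B$ and $Q=1+\eta/\lambda$. By \eqref{eq:basic} and Lemma~\ref{lem:moment},
\[
\Delta(\beta_1)\le2B^2\eta,\qquad \E\eta^2\lesssim\bar\eta^2,\qquad\text{where }\ \bar\eta=\frac R\varepsilon\Bigl(R+\frac MB\Bigr)\sqrt{d/K}.
\]
Condition on this round. Since $\norm{\widehat\Sigma_+-\Sigma}\le2\eta$,
\[
\frac1K\sum_i\norm{w_i}^2=\tr(A\Sigma A)\le d(\lambda+2\eta)\le2Qr^4/R^2 .
\]
We also have $\norm{w_i}\le R$, $|\varrho_i|\le M+BR$ and $\frac1K\sum_i\varrho_i^2=2L(\beta_1)\le M^2+4QB^2r^2$. It follows that
\begin{equation}\label{eq:averages}
\frac1K\sum_i\norm{w_i}^4\le2Qr^4,\qquad
\frac1K\sum_i(\varrho_i^2+B^2r^2)\Bigl(1+\frac{\norm{w_i}^2}{r^2}\Bigr)\lesssim Q(M+Br)^2 .
\end{equation}

\emph{The second round.} Let $g=\frac1K\sum_i\varrho_iw_i$ and $H=A\Sigma A$, so that
\[
L(\beta_1+A\vartheta)=L(\beta_1)+g^\top\vartheta+\tfrac12\vartheta^\top H\vartheta .
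\]
By construction, $c_iv_i=\phi(\zeta_i)w_i$ and $c_i\le1+\norm{w_i}/r+|\zeta_i|$. Hence $\hat g$ is unbiased for $g$. Using Lemma~\ref{lem:moment}, the inequality $r\le\sigma_r$ and \eqref{eq:averages}, we get
\[
\E\norm{\hat g-g}^2\lesssim\frac{d\sigma_r^2}{K^2}\sum_i\E\tilde\varrho_i^2\;\E c_i^2\lesssim Q\,\sigma_r^2(M+Br)^2\,\frac dK .
\]
For the matrix, write
\[
K\pi_2(\widehat H-H)=\sum_ic_i^2(\Gamma_i-v_iv_i^\top)+\sum_i\bigl(\phi(\zeta_i)^2-\pi_2\bigr)w_iw_i^\top .
\]
Apply Lemma~\ref{lem:moment} to the first sum conditionally on the $\zeta_i$. Bound the second sum, whose terms are independent and centered, in Frobenius norm. With \eqref{eq:averages}, this gives $\E\norm{\widehat H-H}^2\lesssim Q\,r^2\sigma_r^2\,d/K$.

\emph{The output.} Let $\vartheta^*=A^{-1}(\beta^*-\beta_1)$. Optimality of $\beta^*$ on the convex set $\Ball(B)$ gives $(\beta_1-\beta^*)^\top\Sigma(\beta_1-\beta^*)\le2\Delta(\beta_1)$. If $\eta\le\lambda$, then
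\[
\norm{\vartheta^*}^2\le4B^2+\bigl(2\Delta(\beta_1)+8B^2\eta\bigr)/\lambda\le16B^2,
\]
so $\vartheta^*$ is feasible. If $\eta>\lambda$, we compare with the feasible point $0$, for which $\Delta(\beta_1)\le2B^2\eta^2/\lambda$. In both cases
\[
\Delta(\hat\beta)\le2B^2\eta^2/\lambda+8B\norm{\hat g-g}+32B^2\norm{\widehat H-H}.
\]
The last two terms have conditional expectation $\lesssim\sqrt Q\,\Phi\le(1+\eta/\lambda)\Phi$. Since $\Phi\le B^2\bar\eta$, averaging over the first round gives $\E\Delta(\hat\beta)\lesssim\Phi+B^2\bar\eta^2/\lambda$. This is the stated bound.
\end{proof}

\section{Minimax convergence rates}\label{sec:main}
The upper and lower bounds now combine into the main result.

\begin{theorem}\label{thm:main}
Let $K,d\ge1$, $M,B>0$, $1\le R\le\infty$ and $0<\varepsilon\le1$. In the DP setting assume \eqref{eq:delta}, which allows $\delta=0$. Let $\Psi$ be as in \eqref{eq:Psi}.
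\begin{enumerate}
\item[(i)] $\cE_1(R)\asymp\Psi(R)$.
\item[(ii)] Under zCDP, and also under DP if $R\le1/\varepsilon$, we have $\cE_\infty(R)\asymp\Psi(R)$.
\item[(iii)] If $1/\varepsilon<R<\infty$ and $K\ge d^3(\varepsilon R)^8(R+M/B)^4$, then
\[
\cE_2(R)\asymp\cE_\infty(R)\asymp\Psi(1/\varepsilon).
\]
\item[(iv)] In every case, $\Psi(R)/\ell\lesssim\cE_\infty(R)\lesssim\Psi(R)$.
\end{enumerate}
The upper bounds are attained in polynomial time and do not need \eqref{eq:delta}.
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{thm:one} and~\ref{thm:lower}, since $\varepsilon t\le1$ in both cases of (ii). For the rest, let $R>r=1/\varepsilon$. Restricting the features to $\Ball(r)$ and applying (ii) gives
\[
\cE_\infty(R)\gtrsim\Psi(r)=\min\{M^2,MBr,\Phi\}.
\]
The middle entry matters only if $Br\le M$.

In (iii), we have $\Phi\ge B^2\varepsilon^{-2}\sqrt{d/K}$, so the condition on $K$ makes the second term of Theorem~\ref{thm:two} at most $\Phi$. With \eqref{eq:zero}, this gives $\cE_2(R)\lesssim\min\{M^2,\Phi\}$. The condition also implies $K\ge dr^2$. If $Br\le M$, then $\sigma_r\le r^2$ yields $\Phi\le2MBr$. Hence $\cE_2(R)\lesssim\Psi(r)$.

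In (iv), Theorem~\ref{thm:lower} covers $R\le r$ and $K\le c_1^2d$. Otherwise, the third entry of $\Psi(R)$ is at most $\ell Br(M+Br)\sqrt{d/K}$. This is at most $\ell\Phi$, and it is $\lesssim\ell MBr$ when $Br\le M$. Thus $\Psi(R)\lesssim\ell\,\Psi(r)$.
\end{proof}

\begin{corollary}[The largest gain from interaction]\label{cor:gap}
Let $\varepsilon=M=B=1$, $R=\sqrt\ell$ and $K\ge16d^3\ell^6$, and assume \eqref{eq:delta}. Then
\[
\cE_1\asymp\ell\sqrt{d/K},\qquad\cE_2\asymp\cE_\infty\asymp\sqrt{d/K}.
\]
The factor $\ell$ in Theorem~\ref{thm:main}(iv) is therefore sharp. For pure privacy it equals $d$.
\end{corollary}
\begin{proof}
Here $\sigma_R=\sqrt\ell$ and $\sigma_1=1$. Apply parts (i) and (iii).
\end{proof}

\section{Parameters}\label{sec:param}
We close by comparing the rates with \eqref{eq:source} and describing how to choose a protocol.

For fixed $\Lambda$ and large $K$, the best number of rounds in \eqref{eq:source} is of order $K^{1/3}$, and the resulting bound is of order $K^{-1/3}$. For every $\Lambda$ and $T$, the arithmetic--geometric mean inequality shows that \eqref{eq:source} is at least a constant times the left expression below. Under the same budget, Algorithm~\ref{alg:one} or the zero estimator achieves the right expression:
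\[
\frac B\varepsilon\Bigl(M+B\max\{R,1/\varepsilon\}\Bigr)\sqrt{\frac dK}
\qquad\text{versus}\qquad
\frac B\varepsilon\Bigl(M+B\min\{R,1/\varepsilon\}\Bigr)\sqrt{\frac dK}.
\]
Neither repeated rounds nor the cosine modulation of \cite{VRHD26} can improve the zCDP rate $\Psi(R)$ by more than a constant.

For a concrete case, take $R=\sqrt d$ and $\varepsilon=M=B=1$. The zCDP bounds reviewed in Section~\ref{sec:prelim} are then at best $d/\sqrt K$, so they need order $d^2$ clients to be useful. Theorem~\ref{thm:main} shows that order $d$ clients are necessary and sufficient for a small constant risk. For large $K$ the minimax rates in this case are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Privacy&One round&Two or more rounds\\
\midrule
Concentrated&$\sqrt{d/K}$&$\sqrt{d/K}$\\
Approximate&$\min\{d,\log(1/\delta)\}\sqrt{d/K}$&$\sqrt{d/K}$\\
Pure&$d\sqrt{d/K}$&$\sqrt{d/K}$\\
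\bottomrule
\end{tabular}
\end{center}
A second round can thus improve the rate only under DP with $R>1/\varepsilon$.

One regime is not settled. Under DP with $R>1/\varepsilon$, and with $K$ between $c_1^2d$ and the threshold of Theorem~\ref{thm:main}(iii), we determine the interactive rate only within a factor $\ell$. We have not optimized that threshold or the absolute constants, and we do not treat $\varepsilon>1$.

\appendix
\section{Noise moments}\label{app:moments}
This appendix proves the two lemmas of Section~\ref{sec:maps}. We use the standard net bound \cite[Section 4.4]{Ver18}. If $A$ is a random $k\times d$ matrix and $v^\top Aw$ has sub-Gaussian norm at most $\nu$ for all unit vectors $v,w$, then
\begin{equation}\label{eq:net}
\E\norm A^2\lesssim\nu^2(k+d).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The Gaussian version is immediate from \eqref{eq:net}. For the other version, let $\chi=\sqrt d\,O_{11}$, so that $\E\chi^2=1$ and $\E\chi^4\le3$. We have $\min\{\chi^2,|\chi|\}\ge\chi^2/(1+\chi^2/4)$. Jensen's inequality under the probability measure $\chi^2\,d\Pr$ then gives $\kappa\ge4/7$.

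By rotation invariance, assume $x=\norm x\be_1$. Then $s_2=\norm x^2\med\{-1,\chi,1\}$. Flipping the sign of a row or column other than the first shows that $\E[s_2O_{jk}]=0$ unless $j=k=1$. Also $\E[s_2\chi]=\kappa\norm x^2$ and $\E O=0$. Thus $\E[\Gamma\mid\zeta_2]=xx^\top$. Since $u_1$ has the law of $O_{11}$, the same argument gives $\E a=x$. Moreover, $\E\norm a^2=\kappa^{-2}d\,\E(s_1+\zeta_1)^2\lesssim d\bar\sigma^2$.

For unit $v,w$ we have $|v^\top\Gamma w|\le2(R^2+|\zeta_2|)\,|\sqrt d\,v^\top Ow|$, and the last factor has bounded sub-Gaussian norm. Condition on all the Laplace variables. Then $\sum_ic_i\,v^\top(\Gamma_i-x_ix_i^\top)w$ is a sum of independent centered terms, with squared sub-Gaussian norm $\lesssim\sum_ic_i^2(R^4+\zeta_{2,i}^2)$. Apply \eqref{eq:net} and average over the Laplace variables.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:additive}]
Write $P=UU^\top$, where $U$ has at most $d+1$ orthonormal columns and has rows $u_i^\top$. Given $V_1,\dots,V_K$, each $v^\top U^\top\Xi w$ with unit $v,w$ is a centered Gaussian of variance at most $\norm{\sum_iV_iu_iu_i^\top}$. Since $\sum_i\norm{u_i}^4\le d+1$,
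\[
\E\Bigl\|\sum_iV_iu_iu_i^\top\Bigr\|\le s^2+\Bigl(\operatorname{Var}V\sum_i\norm{u_i}^4\Bigr)^{1/2}\le3s^2 .
\]
The first claim follows from \eqref{eq:net}. For the second, write
\[
\Xi^\top\Xi-Ks^2I=\sum_iV_i(G_iG_i^\top-I)+\sum_i(V_i-s^2)I .
\]
The last sum has expected norm at most $s^2\sqrt K$. Given the $V_i$, Bernstein's inequality and a $1/4$-net of size $9^d$ \cite[Sections 2.8 and 4.4]{Ver18} bound the expected norm of the first sum by a constant times $(d\sum_iV_i^2)^{1/2}+d\max_iV_i$. It remains to use $\E V^2\le2s^4$ and $\E\max_iV_i\le s^2+\sqrt{K\operatorname{Var}V}\le s^2(1+\sqrt{2K/d})$.
\end{proof}

\section{Concentration on spheres}\label{app:flat}
This appendix proves Lemma~\ref{lem:flat}. We use the following case of Gaussian reverse hypercontractivity \cite{Bor82,MORSS06}. If $G,G'$ are standard Gaussian vectors with coordinatewise correlation $1-\eta$, where $0<\eta<1$, then for all measurable sets $A,A'$,
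\begin{equation}\label{eq:reverse}
\Pr[G\in A,\ G'\in A']\ge\bigl(\Pr[G\in A]\,\Pr[G'\in A']\bigr)^{1/\eta}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
\emph{The zCDP setting.} Here $\alpha=\varepsilon t$. Fix $x_*\in\cS$. All inputs induce the same support, and on it we put $\mu_z=q_z(x_*)$ and $f_z=\log(q_z/\mu_z)$. A point $x$ near $\cS$ is at most $3t$ adjacent steps from $x_*$. Group privacy in both directions gives, for $\lambda>1$,
\[
\sum_z\mu_ze^{\lambda|f_z(x)|}\le2\exp\bigl(\tfrac92\lambda(\lambda+1)\alpha^2\bigr)\le2e^{9\lambda^2\alpha^2}.
\]
Taking $\lambda=5/\alpha$ proves (b) and (c), while (a) holds with zero error.

\emph{The DP setting: construction.} Let $\mu_z$ be a median of $q_z(X)$. By Markov's inequality, $\sum_z\mu_z\le2$. Let $k_0$ be the power of two in $[2t,4t)$. Below, $k$ ranges over $1,2,4,\dots,k_0$, and we write
\[
\delta_k=ke^{k\varepsilon}\delta,\qquad\eta_k=k^2/(128t^2)\le1/8 .
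\]
Let $n\ge d/2$ be the dimension of the affine span of $\cS$, and use the center of $\cS$ as its origin. Take standard Gaussian vectors $G,G'$ in this span with correlation $1-\eta_k$, and let $X,X'$ be their radial projections onto $\cS$. Both are uniform on $\cS$. By chi-square tail bounds, outside an event of probability $2e^{-n/4}\le2e^{-\ell/8}$ we have $\norm G\ge\sqrt n/2$ and $\norm{G-G'}\le2\sqrt{2\eta_kn}$. These imply $\norm{X-X'}\le2t\norm{G-G'}/\norm G\le k$. Define
\[
D_k(z)=\E\Bigl[\bigl(q_z(X')-e^{k\varepsilon}q_z(X)\bigr)_+\,\mathbf 1\{\norm{X-X'}\le k\}\Bigr].
\]
Group privacy along segments in $\Ball(R)$ gives $\sum_zD_k(z)\le\delta_k$.

Call $z$ \emph{good} if $\mu_z>0$ and $D_k(z)\le\varepsilon\delta^{1/4}\mu_z$ for every $k$, and \emph{bad} otherwise. Summing over $k$,
\begin{equation}\label{eq:bad}
\sum_{z\text{ bad}}\mu_z\le2k_0e^{k_0\varepsilon}\delta^{3/4}/\varepsilon .
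\end{equation}
This also holds for $\delta=0$, since then every $D_k(z)$ vanishes. For good $z$, let $f_z$ be $\log(q_z/\mu_z)$ clipped to $[-k_0\varepsilon,k_0\varepsilon]$. For bad $z$, let $f_z=0$. Since $|f_z|\le4\varepsilon t$, part (c) follows.

\emph{Proof of (a).} Let $x$ be near $\cS$. Each of the events $q_z(X)\le\mu_z$ and $q_z(X)\ge\mu_z$ has probability at least $1/2$. Group privacy between $x$ and $X$ therefore gives
\[
\sum_z\bigl(q_z(x)-e^{k_0\varepsilon}\mu_z\bigr)_+\le2\delta_{k_0},\qquad
\sum_z\bigl(\mu_z-e^{k_0\varepsilon}q_z(x)\bigr)_+\le2\delta_{k_0}.
\]
For good $z$, these two summands bound the clipping error. For bad $z$, the error is at most the first summand plus $e^{k_0\varepsilon}\mu_z$. By \eqref{eq:bad}, the total error is $\lesssim k_0e^{2k_0\varepsilon}\delta^{3/4}/\varepsilon$. Now $k_0\varepsilon\le4\sqrt\ell$ by \eqref{eq:talpha}, and $\delta^{1/4}\le e^{-\ell/4}$. So the error is $\lesssim\sqrt\ell\,e^{8\sqrt\ell-\ell/4}\,\gamma\lesssim\gamma$.

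\emph{Proof of (b).} Fix a good $z$ and a scale $k$. Let $(A,A')$ be either of the following pairs of subsets of $\cS$:
\[
\bigl(\{q_z\le\mu_z\},\ \{q_z\ge e^{(k+1)\varepsilon}\mu_z\}\bigr),\qquad
\bigl(\{q_z\le e^{-(k+1)\varepsilon}\mu_z\},\ \{q_z\ge\mu_z\}\bigr).
\]
If $X\in A$ and $X'\in A'$, then $q_z(X')-e^{k\varepsilon}q_z(X)\ge\varepsilon\mu_z/2$. As $z$ is good,
\[
\Pr[X\in A,\ X'\in A']\le2\delta^{1/4}+2e^{-\ell/8}\le4e^{-\ell/8}.
\]
Applying \eqref{eq:reverse} to the cones over $A$ and $A'$ gives $\Pr[X\in A]\Pr[X\in A']\le4e^{-\eta_k\ell/8}$. In each pair, one set has measure at least $1/2$. Using $\ell/t^2\ge\varepsilon^2/\alpha^2$, we conclude that
\[
\Pr\bigl[|f_z(X)|\ge(k+1)\varepsilon\bigr]\le16\exp\Bigl(-\frac{(k\varepsilon)^2}{1024\,\alpha^2}\Bigr).
\]
For $2\varepsilon\le u\le k_0\varepsilon$, choose $k$ with $2k\varepsilon\le u<4k\varepsilon$. This yields
\[
\Pr[|f_z(X)|\ge u]\le16\exp\bigl(-2^{-14}u^2/\alpha^2\bigr).
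\]
The same bound is trivial for $u<2\varepsilon\le2\alpha$, and the probability is zero for $u>k_0\varepsilon$. Integrating the tail gives $\E e^{5|f_z(X)|/\alpha}\lesssim1$, uniformly in $z$. Summing against $\mu_z$ proves (b).
\end{proof}

\section{Bounded dimension}\label{app:small}
This appendix completes Theorem~\ref{thm:lower} by proving $\cE_\infty(R)\gtrsim\Psi(R)$ for $d<d_0$. Restricting the features to one axis cannot increase the minimax risk, and it changes $\Psi$ by a bounded factor. So we take $d=1$. Then $\sigma_R=1/\varepsilon$, $t=\min\{R,1/\varepsilon\}$ and $\alpha=\varepsilon t\le1$.

\emph{A testing bound.} Fix $x_0,x_-,x_+\in[-t,t]$ with $x_-\ne x_+$. Each client independently draws $J\sim\mathrm{Bernoulli}(p)$ and a sign $\omega$ of mean $u$. It holds $x_0$ if $J=0$ and $x_\omega$ otherwise. Its score for $u$ is $J\omega/(1+u\omega)$.

As in Lemma~\ref{lem:hidden}, the Fisher information $I(u)$ of the transcript is a sum over clients, and each term can only increase if the other features are revealed. In the notation of Lemma~\ref{lem:info}, with $m=1$ and $\cS=\{x_-,x_+\}$, such a term is $\sum_zN_z^2/D_z(u)$, or a limit of such sums. Here $D_z(u)\ge(1-|u|)D_z$ is the output probability under $u$. Case (B) of that lemma gives $I(u)\lesssim K(p^2\alpha^2+\gamma)/(1-|u|)$.

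The derivative in $u$ of the probability of any event is at most $\sqrt{I(u)}$ in absolute value. Integrating, the transcripts for $u=-1$ and $u=1$ have total variation distance $\lesssim\sqrt{K(p^2\alpha^2+\gamma)}$. Take $p=\min\{1/4,\,c/(\alpha\sqrt K)\}$. For small absolute constants $c<1/4$ and $c_0$, this distance is at most $1/8$.

\emph{Many clients.} Choose an absolute $K_0$ such that $pK\ge32$ for $K\ge K_0$. By Chebyshev's inequality, the fraction $\hat p$ of clients with $J=1$ is then at least $p/2$ with probability at least $7/8$. Hence, for any test of $u=-1$ against $u=1$, one of the two hypotheses gives probability at least $5/16$ to the event that the test errs and $\hat p\ge p/2$. As in Section~\ref{sec:lower}, we may decrease $B$ so that $\sqrt p\,Bt\le M$.

If $Bt\le M$, take $x_0=0$, $x_\pm=\pm t$ and labels $M$. An output of the wrong sign has $\Delta\ge\hat pMBt/2$.

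If $Bt>M$, take $x_0=x_-=t\sqrt p$, $x_+=-t$ and labels $Bt\sqrt p$. For $u=-1$ we have $\beta^*=B$ and $\Sigma=pt^2$. For $u=1$ and $\hat p\ge p/2$ we have $\beta^*\le Bp/(p+\hat p)\le2B/3$ and $\Sigma\ge pt^2/2$. An output on the wrong side of $5B/6$ has $\Delta\ge pB^2t^2/144$.

For the original $B$, the risk is therefore $\gtrsim\min\{M^2,pBt(M+Bt)\}$. If $p<1/4$, then $pt=c\sigma_R/\sqrt K$. If $p=1/4$, then $\alpha<1$ and so $t=R$. Either way the risk is $\gtrsim\Psi(R)$.

\emph{Few clients.} Let $K<K_0$ and $\tau=\min\{t,M/B\}$. With labels $M$, compare the datasets in which all features equal $\tau$ and all features equal $-\tau$. They are joined by at most $3K_0/\varepsilon$ adjacent steps. By group privacy, and by \eqref{eq:delta} with $c_0$ small, an event of probability at least $1/2$ under one dataset has probability $\gtrsim1$ under the other. On one of them, $\hat\beta$ thus has the wrong sign with probability $\gtrsim1$, and then $\Delta\ge MB\tau/2$. Finally, $\Psi(R)\le2MB\tau$. This is clear if $Bt\ge M$, and otherwise $\Psi(R)\le\min\{MBR,2MB\sigma_R\}\le2MBt$. \qed

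\end{document}
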